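# The Price of Renormalization in Unlearning for Socially Fair $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering shared by several institutions may have to serve many demographic groups and forget records on request. Socially fair $k$-means divides each group's cost by its size, so a deletion raises the weight of that group's remaining records. We determine how often this renormalization forces exact unlearning to replace the model. The sensitivity of a learner is the expected number of single deletions that would change its output on a worst-case dataset. For $m$ groups, fixed $k\ge2$ and every non-integer $\alpha>1$, the least sensitivity of an $\alpha$-approximate learner under record deletion is $\Theta(m^{1/\lfloor\alpha\rfloor})$. The lower bound allows any sampler, any cache and unlimited computation. With polylogarithmic sensitivity, the best approximation ratio is $\Theta(\log m/\log\log m)$ for records and $m^{\Theta(1/\log\log m)}$ for clients holding at most half of any group. For unrestricted clients, no finite ratio is possible. Renormalization is the cause: with fixed denominators, ratio $1+\varepsilon$ is achievable with sensitivity $O(\log m)$. The obstruction also extends to cluster labels, already for three locations on a line.

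## 1 Introduction

Hospitals that cluster patients together may want the centers to describe every demographic group well. Once groups are defined by several attributes, there are many of them, and some are small or concentrated at one hospital. The system must also handle departures. Under exact unlearning, the model released after a deletion is the one that training on the remaining data would return. A deletion is cheapest when that model is the one already in use, because no center has to be sent out and no record has to be relabeled.

**Why growing weights matter.** Socially fair $k$-means (Ghadiri et al., 2021; M. Abbasi et al., 2021) minimizes the largest group-average squared distance to a center. Consider a group with $N-1$ typical patients and one patient whose rare profile lies at distance one from the nearest center. The group's cost is $1/N$. If the typical patients leave, its cost rises to one, although none of them contributed any cost. In ordinary $k$-means, a deletion never raises the cost of a fixed solution.

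**What is known.** Reddy et al. (2026) identify this change of weights as the structural difficulty of unlearning under the fair objective, and they design local summaries that survive it. For $m$ groups, their initializer has approximation ratio $O(m\log^2k)$ (their Appendix B.4). They also give a deletion that invalidates $\Omega(n)$ cached assignments (their Appendix F.6). That example exploits their particular sampler, and they state that it is not a universal lower bound.

We therefore ask: *how far can the dependence on $m$ be improved, by any learner, before deletions start to force changes of the model?*

**Our approach.** For the lower bound, we take many copies of the group above. A learner with ratio below $N$ must react at some point while a group shrinks. We shrink groups in stages, so that each deletion is one of many similar deletions, and a stable learner can react to only a few of them. For the upper bound, we score each group under several slightly enlarged denominators. A deletion moves a group up at most one step of this ladder. Giving the steps geometrically increasing weights yields a stable way to find a poorly served group.

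**Contributions.**

- *The exact trade-off.* If $j$ deletions can shrink a group by a factor greater than $\alpha$, and $j-1$ deletions only by a factor less than $\alpha$, then the optimal sensitivity at ratio $\alpha$ is $\Theta(m^{1/j})$ (Theorem 1). This covers both record deletion and whole-client deletion.
- *How far the factor $m$ can be improved.* At polylogarithmic sensitivity, it can be lowered to $\Theta(\log m/\log\log m)$ for records, and no further. Client deletion requires much larger ratios (Corollary 4).
- *Renormalization as the cause.* Fixing the denominators removes the polynomial dependence on $m$, even at ratio $1+\varepsilon$ (Corollary 4).
- *A universal obstruction to label reuse.* For every $\alpha$-approximate learner with two centers, there is a dataset on which the withdrawal of a random client with $O(\alpha)$ records changes $\Omega(n/\alpha)$ retained labels in expectation (Theorem 5).

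Section 3 gives the model and the learner, Section 4 states the trade-off, and Section 5 treats replay and labels. The appendices contain complete proofs.

## 2 Related Work

Ginart et al. (2019) and Pan et al. (2023) unlearn $k$-means by reusing computation that a deletion leaves intact. Ullah et al. (2021) connect exact unlearning to stability in total variation. Our measure is an unnormalized, same-seed form of the average sensitivity of Varma and Yoshida (2021). For ordinary Euclidean clustering, Yoshida and Ito (2022) show that $D^2$-sampling (Arthur and Vassilvitskii, 2007) is stable, and they prove a lower bound that is $\Omega(k)$ in our normalization. Stable coresets give nearly optimal solutions (Yoshida and Ito, 2022; Sakaue and Yoshida, 2026), but building one per group gives a sensitivity bound linear in $m$. We know of no earlier lower bound for the fair objective that grows with $m$.

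The closest precedent for our lower-bound argument is the $\Omega(n^{1/\mathrm{OPT}}/\mathrm{OPT}^2)$ bound of Varma and Yoshida for minimum cut. They accumulate random deletions until one of many small cuts disappears. We use the same principle of accumulation, but our exponent is set by the approximation ratio and is matched at every step. Fleming and Yoshida (2024) and Fleming et al. (2026) use PCP constructions to prove polynomial sensitivity bounds for constraint and covering problems under worst-case edits.

Makarychev and Vakilian (2021) obtain ratio $O(\log m/\log\log m)$ for socially fair clustering in polynomial time. The same expression arises here for a different reason, since the Euclidean problem with fixed $k$ has an efficient approximation scheme (F. Abbasi et al., 2023). Our search follows the witness-and-guess method of that paper and of Bădoiu et al. (2002). Weighting groups exponentially by a number of edits is related to smooth and inverse sensitivity in differential privacy (Nissim et al., 2007; Asi and Duchi, 2020). The coupling by exponential clocks is also known (Moulton and Jiang, 2018).

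## 3 Problem Setting and Training Procedure

**Data and objective.** A dataset $X$ has $n$ records. Each record has a persistent identity, a location in $\mathbb R^d$ and a group in $[m]$. Group $g$ consists of the records $X_g$, and $n_g=|X_g|\ge1$. For a finite nonempty collection $C$ of centers, put

$$D_g(C)=\sum_{x\in X_g}\operatorname{dist}(x,C)^2,\qquad \Phi(C)=\max_{g\in[m]}\frac{D_g(C)}{n_g}.$$

Let $\Phi^*$ be the minimum of $\Phi$ over $k$ centers in $\mathbb R^d$.

**Deletion regimes.** Records are partitioned into *units*, and $X-u$ is the dataset without unit $u$. We consider two regimes. In each, $\gamma_i$ bounds the factor by which $i$ deletions can shrink a group, and $\gamma_0=1$.

- *Records with floor $b$.* Every record is a unit. For an integer $b\ge1$, a dataset is admissible if $n_g\ge b$ for all $g$. Here $\gamma_i=1+i/b$.
- *Clients with share $\rho$.* The units are clients. For $\rho\in(0,1]$, a dataset is admissible if every group is nonempty and no client holds more than a fraction $\rho$ of any group. Here $\gamma_i=(1-\rho)^{-i}$, which is infinite for $\rho=1$ and $i\ge1$.

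The choices $b=1$ and $\rho=1$ require only nonempty groups. A unit $u$ of an admissible dataset $X$ is *valid* if $X-u$ is admissible.

**What exact unlearning must change.** A learner is a map $\mathsf{Train}(X;s)$ that returns $k$ centers, given a random seed $s$. It has *ratio* $\alpha$ if $\mathbb E\,\Phi(\mathsf{Train}(X;s))\le\alpha\Phi^*$ on every admissible dataset. Define

$$\operatorname{sens}(X)=\sum_{u\text{ valid}}\Pr_s\bigl[\mathsf{Train}(X;s)\ne\mathsf{Train}(X-u;s)\bigr].$$

Dividing by the number of valid units gives the probability that a uniformly random valid request changes the model. The learner's *sensitivity* is the supremum of $\operatorname{sens}(X)$ over admissible datasets of all sizes and dimensions. Let $S(m,\alpha)$ be the infimum of the sensitivity over learners with ratio $\alpha$.

Our learner reads the data only through an audit (Section 3.1), which it uses first to initialize and then to refine (Section 3.2).

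### 3.1 A stable audit

A *ladder* of height $j$ and spread $\gamma$ gives each group positive denominators

$$\nu_{g,0}\le\nu_{g,1}\le\dots\le\nu_{g,j-1}\le\gamma\,\nu_{g,0}.$$

Each $\nu_{g,i}$ must be an affine function of $n_g$ with fixed nonnegative coefficients. We also require

$$\nu_{g,i}(X-u)\ge\nu_{g,i-1}(X)\qquad\text{for valid }u\text{ and }1\le i<j.\tag{1}$$

The ladder's objective is $\Psi=\max_g\Psi_g$, where $\Psi_g=D_g/\nu_{g,0}$. Its minimum over $k$ centers is $\Psi^*$. We use four ladders.

| Ladder | $\nu_{g,i}$ | Spread | Objective |
|---|---|---|---|
| Record | $n_g+i$ | $\gamma_{j-1}$ | $\Psi=\Phi$ |
| Client ($j=1$ if $\rho=1$) | $\gamma_i n_g$ | $\gamma_{j-1}$ | $\Psi=\Phi$ |
| Padded record | $n_g+j+i$ | $2$ | $\Psi\le\Phi\le(1+j/b)\Psi$ |
| Frozen | a constant $\nu_g$ | $1$ | fixed denominators |

Fix $\varepsilon\in(0,1/6]$. Put $\lambda=m^{1/j}$ and $r(y)=\min\{1,\max\{0,y\}\}$. For a query $C$ and a threshold $\theta>0$, define

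$$w_{g,i}(\theta)=\frac{\lambda^{i+1}}{m}\;r\!\left(\frac j\varepsilon\ln\frac{D_g(C)}{\nu_{g,i}\,\theta}-i\right),\qquad W(\theta)=\sum_{g=1}^m\sum_{i=0}^{j-1}w_{g,i}(\theta),\tag{2}$$

with $\ln0=-\infty$. The function $W$ is nonincreasing. To bring it to one takes about $m^{1-1/j}$ groups on the lowest step, or a single group on the highest.

**Algorithm 1: $\mathsf{Audit}(C)$.**

1. If $\Psi(C)=0$, return the value $v=0$ and no record.
2. Draw $U$ uniformly from $[1/2,1]$. Let $v$ be the largest $\theta\in\{e^{\varepsilon t}:t\in\mathbb Z\}$ with $W(\theta)\ge U$.
3. Draw a group $g$ with probability proportional to $\sum_iw_{g,i}(v)$.
4. Draw $x\in X_g$ with probability proportional to $\operatorname{dist}(x,C)^2$. Return $(v,g,x)$.

Steps 3 and 4 are *races*. Each group and each record identity has an independent rate-one exponential clock, and the winner minimizes clock divided by weight. Every audit call has its own $U$ and its own clocks, determined by the seed and the position of the call.

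### 3.2 Initialization and refinement

Set

$$\Gamma=e^{2\varepsilon}\gamma,\qquad A=10^5k^5\Gamma^2,\qquad T=k\left\lceil\frac1\varepsilon\ln\frac{32kA}{\varepsilon^3}\right\rceil,\qquad M=1+\left\lceil2\Bigl(\frac k\varepsilon\Bigr)^{T}\ln\frac{10kA}\varepsilon\right\rceil.$$

**Algorithm 2: $\mathsf{Train}(X;s)$.** Run $M$ independent trials of the following two phases.

1. *Phase I.* Start with the list $B$ containing only the origin. Repeat $4k$ times: audit $B$ and append the returned record.
2. *Phase II.* Starting from each tuple $C=(c_1,\dots,c_k)\in B^k$, make $T$ moves and then audit the final tuple. A move audits $C$ to obtain $x$, draws $a\in[k]$ uniformly, and replaces $c_a$ by $(1-\varepsilon)c_a+\varepsilon x$.

Skip an update if its audit returns no record. Among all tuples audited in Phase II of any trial, output the first one with the smallest value $v$.

## 4 Approximation and Sensitivity Theory

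The optimal exponent of $m$ is a step function of the approximation ratio.

**Theorem 1 (Optimal sensitivity).** *Fix a deletion regime, $k\ge2$, an integer $j\ge1$ and a ratio $\alpha$ with $\gamma_{j-1}<\alpha<\gamma_j$. Then, as $m\to\infty$,*

$$S(m,\alpha)=\Theta\bigl(m^{1/j}\bigr).$$

In particular, for $\alpha>1$ different from the thresholds $\gamma_j$:

| Regime | $S(m,\alpha)$ |
|---|---|
| Records | $\Theta(m^{1/\lfloor\alpha\rfloor})$ |
| Records with floor $b$ | $\Theta(m^{1/\lceil b(\alpha-1)\rceil})$ |
| Clients with share $1/2$ | $\Theta(m^{1/\lceil\log_2\alpha\rceil})$ |
| Unrestricted clients | $\Theta(m)$ |

For records, ratios $1.01$ and $1.99$ both cost $\Theta(m)$, while ratio $2.01$ costs $\Theta(\sqrt m)$. Theorem 1 follows from the next two theorems, whose bounds also apply when $j$ grows with $m$.

**Theorem 2 (Ladder learner).** *For a ladder of height $j$ and spread $\gamma$, Algorithm 2 has ratio $e^{9\varepsilon}\gamma$ for $\Psi$. Its sensitivity is at most*

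$$j\,m^{1/j}\,(k\gamma/\varepsilon)^{O((k/\varepsilon)\log(k/\varepsilon))}.$$

*If it is run instead with $\varepsilon=1/6$, $T=0$ and $M=1$, it has ratio $O(k^6\gamma^3)$ and sensitivity $(2k)^{O(k)}(1+\ln\gamma)\,j\,m^{1/j}$.*

These bounds do not depend on $n$, $d$ or the number of clients. Appendix A bounds the sensitivity of one audit. Appendix B shows that a number of audits independent of $m$ suffices.

### 4.1 Why no learner can do better

**Theorem 3 (Universal lower bound).** *Fix a regime, $k\ge2$, $j\ge1$ and $1\le\alpha<\alpha'<\gamma_j$. Put $\eta=1-\alpha/\alpha'$ and $K=\lceil2k/\eta\rceil$, and let $m\ge K$. For every learner with ratio $\alpha$, some admissible dataset $X$ in $\mathbb R^K$ satisfies*

$$\operatorname{sens}(X)\;\ge\;\sum_{u\text{ valid}}d_{\rm TV}\bigl(\mathsf{Train}(X),\mathsf{Train}(X-u)\bigr)\;\ge\;\frac{\eta}{8j}\Bigl(\frac mK\Bigr)^{1/j}.$$

The middle term, a sum of total variation distances, depends only on the output distributions. The bound therefore also covers unlearning that is exact only in distribution, whatever state it stores.

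The proof (Appendix C) uses $K$ rare profiles, each shared by $R^j$ groups. Some profile is initially poorly served. We delete one unit from $R^{j-1}$ of its groups, a second unit from $R^{j-2}$ of those, and so on. At every step, some available deletion has little effect on the output distribution. After $j$ stages, one group has shrunk enough that the profile must be served.

### 4.2 The best ratio for a stable learner

**Corollary 4.** *Fix $k\ge2$ and $c>2$. For large $m$, consider learners with sensitivity at most $(\ln m)^c$.*

1. *For records with floor $b$, the best ratio is $\Theta\bigl(1+\frac{\log m}{b\log\log m}\bigr)$, uniformly in $b$.*
2. *For clients with a fixed share $\rho<1$, the best ratio is $m^{\Theta(1/\log\log m)}$.*
3. *For unrestricted clients, no such learner has a finite ratio.*

*With fixed denominators, in either regime, ratio $1+\varepsilon$ is achievable with sensitivity $O_{k,\varepsilon}(\log m)$.*

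Thus a minimum group size of order $\log m/\log\log m$ is necessary and sufficient for a stable constant-factor learner under record deletion. Large groups do not help under client deletion, because the construction works with arbitrarily large groups. Appendix D proves Theorem 1 and Corollary 4.

## 5 Exact Unlearning

### 5.1 Replay for the ladder learner

Algorithm 2 can be run across clients. An audit needs only the totals $D_g(C)$ and $n_g$ and the winner of one race among records. The server stores these totals together with each query and its answer.

When a unit leaves, the server subtracts that unit's contributions. For each audit, it recomputes $(v,g)$ and checks whether the returned record belonged to the unit. If no answer changes, induction over the audits shows that retraining with the same seed returns the current model. Otherwise the server retrains.

The proof of Theorem 2 bounds the probability that *any* answer changes. So a uniformly random valid request involves the surviving clients with probability at most the stated sensitivity bound divided by the number of valid units.

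### 5.2 When labels cannot be reused

A changed model might still keep its old assignments, which is what the certificates of Reddy et al. (2026) exploit. The next theorem limits this kind of reuse for every learner.

A record's *label* is the index of its nearest released center, with ties going to the smaller index. We count the retained records whose label changes, under the most favorable matching of old and new indices.

**Theorem 5 (Forced label changes).** *Let $k=2$, $m\ge3$, $\alpha\ge1$ and $N=\lceil12\alpha\rceil$. In each regime below, every learner with ratio $\alpha$ has arbitrarily large datasets, supported on $\{-1,0,1\}$, on which every exact unlearning procedure satisfies the stated bound.*

1. *For records with $b=1$, a uniformly random valid deletion changes at least $m^{1/(12\alpha)}/(72N^2)$ labels in expectation.*
2. *For unrestricted clients, a uniformly random valid withdrawal changes at least $n/(48N)$ labels in expectation. Every valid client holds only $N-2$ records.*

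A sound certificate cannot confirm a label that has changed. Any procedure that keeps the final labels explicitly must therefore rewrite this many entries. The proof is in Appendix C.3.

## 6 Limitations and Conclusion

The bounds concern a growing number of disjoint groups and give no new asymptotic statement for two groups. They measure changes of the model and its labels under one random request on a worst-case dataset. They are not amortized bounds, and they do not bound the running time of a structure that stores labels implicitly. At a threshold $\alpha=\gamma_j$ with $j\ge1$, we obtain only $\Omega(m^{1/(j+1)})$ and $O(m^{1/j})$.

The purpose of Algorithm 2 is to show that the lower bound is tight. It is interactive, assumes real arithmetic and ideal randomness, and has constants at least exponential in $k$. Whether part 1 of Corollary 4 can be attained with sensitivity polynomial in $k$ and $\log m$ remains open.

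For fixed $k$, the cost of renormalization is determined by how many deletions it takes to shrink a group by the approximation factor. A designer can lower that cost by enlarging small groups, by limiting each client's share of a group, or by using denominators that do not depend on the data. Changing the sampler or the cache cannot remove it.

## AI Use Statement

An AI system produced this manuscript, including its proofs. The proofs have not been machine-checked.

## Appendix A: Accuracy and Stability of the Audit

This appendix proves the two properties of Algorithm 1 that the learner uses.

**Lemma 6 (Accuracy).** *If $\Psi(C)>0$, the audit is well defined and*

$$v<\Psi_g(C)\le\Psi(C)\le\Gamma v.$$

*Proof.* For $\theta\ge\Psi(C)$, every weight in (2) is zero. For $\theta\le\Psi(C)/(\gamma e^\varepsilon)$, a group $h$ attaining $\Psi(C)$ has $D_h(C)/(\nu_{h,j-1}\theta)\ge e^\varepsilon$. Hence $w_{h,j-1}(\theta)=\lambda^j/m=1\ge U$.

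So $v$ exists, and the spacing of the grid gives $v\ge\Psi(C)/(\gamma e^{2\varepsilon})$. The selected group has $w_{g,i}(v)>0$ for some $i$, which implies $\Psi_g(C)\ge D_g(C)/\nu_{g,i}>v$. ∎

**Lemma 7 (Stability).** *For every admissible $X$ and every fixed query $C$,*

$$\sum_{u\text{ valid}}\Pr[\text{the answers on }X\text{ and }X-u\text{ differ}]\le\sigma:=1+\frac{36j\lambda}{\varepsilon}\Bigl(4+\frac{\ln\gamma}\varepsilon\Bigr).$$

*Proof.* If $\Psi(C)=0$, it stays zero after a deletion and the answer does not change. Assume $\Psi(C)>0$. Primes denote values on $X-u$, and sums over $u$ range over valid units. Put

$$L_u(\theta)=\sum_{g,i}|w_{g,i}(\theta)-w'_{g,i}(\theta)|.$$

*One weight.* Fix $\theta$, $g$ and $i$. If $D_g=0$, then $w_{g,i}=w'_{g,i}=0$. Otherwise let $p_u=1-D'_g/D_g$ and $q_u=1-\nu'_{g,i}/\nu_{g,i}$. Both are nonnegative. Units are disjoint and $\nu_{g,i}$ is affine with nonnegative coefficients, so $\sum_up_u\le1$ and $\sum_uq_u\le1$.

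If $p_u,q_u\le1/2$, the logarithm in (2) changes by at most $2(p_u+q_u)$. The value of $r$ then changes by at most $2j(p_u+q_u)/\varepsilon$. If $p_u$ or $q_u$ exceeds $1/2$, this last quantity exceeds one, so the bound still holds. Summing over $u$ gives

$$\sum_u|w_{g,i}-w'_{g,i}|\le\frac{4j}\varepsilon\cdot\frac{\lambda^{i+1}}m.\tag{3}$$

*Charging to the step below.* Let $i\ge1$, and suppose the left side of (3) is nonzero. Then $D_g/\nu_{g,i}>\theta e^{i\varepsilon/j}$ holds on $X$ or on some $X-u$. We have $D'_g\le D_g$, and both $\nu_{g,i}$ and $\nu'_{g,i}$ are at least $\nu_{g,i-1}$, the latter by (1). Therefore $D_g/\nu_{g,i-1}>\theta e^{i\varepsilon/j}$ on $X$, and so $w_{g,i-1}=\lambda^i/m$.

It follows that for every $i\ge1$, the left side of (3) is at most $(4j\lambda/\varepsilon)\,w_{g,i-1}$. For $i=0$, we sum (3) over the $m$ groups. Together these bounds give

$$\sum_u\frac{L_u(\theta)}{1+W(\theta)}\le\frac{4j\lambda}\varepsilon.\tag{4}$$

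*The threshold test.* Fix $\theta$ and $u$. We claim that the tests $W\ge U$ and $W'\ge U$ disagree with probability at most $6L_u/(1+W)$. If $W\le2$, the probability is at most $2L_u$, because $U$ has density two. If $W>2$, disagreement requires $W'<1$, and then $L_u\ge W-1\ge(1+W)/3$. The claim follows in both cases.

*The group race.* Let $y$ and $y'$ be nonzero weight vectors that share the clocks $Z_g$. Let $y^-$ and $y^+$ be their coordinatewise minimum and maximum. Group $g$ wins both races if $Z_g/y^-_g<Z_h/y^+_h$ for all $h\ne g$. This has probability at least $y^-_g/\|y^+\|_1$. The winners therefore differ with probability at most

$$1-\frac{\|y^-\|_1}{\|y^+\|_1}\le\frac{\|y-y'\|_1}{\|y\|_1}.$$

Both audits can have value $\theta$ only if $W(\theta),W'(\theta)\ge1/2$. So the probability that both have value $\theta$ and select different groups is at most $3L_u/(1+W)$, since $1/W\le3/(1+W)$ for $W\ge1/2$.

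*Combining the events.* By Lemma 6, both $v$ and $e^\varepsilon v$ lie in $[\Psi(C)/\Gamma,\,e^\varepsilon\Psi(C)]$. This interval does not depend on $u$ or on the seed, and it contains at most $4+(\ln\gamma)/\varepsilon$ grid points. If the tests agree at all of these points, then $v'=v$, because $W'$ is nonincreasing.

If $v$ and $g$ both agree, the records can differ only when $x$ belongs to $u$. The probabilities of this last event sum to at most one over $u$. By (4), each grid point contributes at most $(6+3)\cdot4j\lambda/\varepsilon$. Adding the contributions proves the lemma. ∎

## Appendix B: Proof of the Ladder Learner's Guarantee

**Objective and strategy.** We must find a tuple whose audit value is not much larger than $\Psi^*$, using a number of audits independent of $m$. Phase I brings $B$ near every optimal center, measuring distance with the largest mass that any group has in that center's cluster. Phase II then contracts these errors geometrically.

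**Notation.** Fix optimal centers $C^*=(c_1^*,\dots,c_k^*)$ for $\Psi$, with nearest-center clusters $Y_1,\dots,Y_k$. For $Y\subseteq X_g$, put

$$\mu(Y)=\frac{|Y|}{\nu_{g,0}},\qquad \operatorname{cost}(Y,B)=\frac1{\nu_{g,0}}\sum_{x\in Y}\operatorname{dist}(x,B)^2.$$

Let $\mu_{g,a}=\mu(X_g\cap Y_a)$ and $\mu_a=\max_g\mu_{g,a}$. Define

$$\operatorname{err}_a(c)=\mu_a\|c-c_a^*\|^2,\qquad \operatorname{err}_a(B)=\min_{c\in B}\operatorname{err}_a(c),\qquad \Delta_a=\operatorname{dist}(c_a^*,B).$$

For $Y\subseteq X_g\cap Y_a$, the squared triangle inequality gives

$$\operatorname{cost}(Y,B)\le2\mu(Y)\Delta_a^2+2\operatorname{cost}(Y,C^*),\tag{5}$$

$$\mu(Y)\Delta_a^2\le2\operatorname{cost}(Y,B)+2\operatorname{cost}(Y,C^*).\tag{6}$$

In particular, (6) implies

$$\operatorname{err}_a(B)\le2\Psi(B)+2\Psi^*.\tag{7}$$

### B.1 Phase I

**Lemma 8.** *At the end of Phase I, $\mathcal E=\max_a\operatorname{err}_a(B)$ satisfies $\mathbb E\,\mathcal E\le4A\Psi^*$.*

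*Proof.* Fix $p\in(0,1)$, and put $H=64k^2\Gamma^2/p^3$ and $h=16k\Gamma/p^2$.

*One audit.* Suppose $\Psi(B)>H\Psi^*$. We show that, with probability at least $1-7p$, the returned record $x$ lies in a cluster $Y_a$ for which

$$\operatorname{err}_a(B)>h\Psi^*\ge\operatorname{err}_a(x).\tag{8}$$

Condition on $(v,g)$. The record $x$ is then drawn in proportion to its contribution to $\Psi_g(B)$. By Lemma 6 and the choice of $H$,

$$\Psi_g(B)\ge\frac{\Psi(B)}\Gamma,\qquad \Psi^*\le\frac{p\,\Psi(B)}{4k\Gamma}\le\frac{p\,\Psi_g(B)}4.$$

Call $a$ *heavy* if $\operatorname{cost}(X_g\cap Y_a,B)\ge p\Psi_g(B)/k$. The record lies outside the heavy clusters with probability at most $p$. For heavy $a$, inequality (5) gives

$$\mu_{g,a}\Delta_a^2\ge\frac{p\,\Psi(B)}{2k\Gamma}-\Psi^*\ge\frac{p\,\Psi(B)}{4k\Gamma}>h\Psi^*.$$

This proves the first inequality of (8). Also $\mu_a\Delta_a^2\le4\Psi(B)$ by (7), so

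$$\mu_a\le(16k\Gamma/p)\,\mu_{g,a}.\tag{9}$$

Call $x\in X_g\cap Y_a$ *remote* if $p\,\mu_{g,a}\|x-c_a^*\|^2>\Psi^*$. By Markov's inequality, the remote records of this set have mass at most $p\mu_{g,a}$. If $\Psi^*=0$, there are none. By (5) and (6), the remote records of all clusters together cost at most

$$2p\sum_a\mu_{g,a}\Delta_a^2+2\Psi^*\le4p\,\Psi_g(B)+6\Psi^*\le6p\,\Psi_g(B).$$

So with probability at least $1-7p$, the record lies in a heavy cluster and is not remote. In that case (9) gives the second inequality of (8).

*A block of $k$ audits.* Start from any list $B$. Errors never increase as $B$ grows. Except with probability $7kp$, one of two things happens during the block:

- At some point $\Psi(B)\le H\Psi^*$. Then (7) bounds every error by $4H\Psi^*$.
- Event (8) occurs $k$ times, necessarily in distinct clusters. Then every error is at most $h\Psi^*\le4H\Psi^*$.

*Four blocks.* For $q\in(0,1]$, take $p=q/(7k)$. Then $4H=87808\,k^5\Gamma^2/q^3\le A/q^3$. Phase I consists of four blocks, and each fails with conditional probability at most $q$. Hence

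$$\Pr[\mathcal E>A\Psi^*/q^3]\le q^4.$$

If $\Psi^*=0$, letting $q\to0$ shows that $\mathcal E=0$ almost surely. Otherwise,

$$\mathbb E\,\mathcal E\le A\Psi^*\Bigl(1+\int_1^\infty t^{-4/3}\,dt\Bigr)=4A\Psi^*.\qquad∎$$

### B.2 Phase II

Call an audit *low* if $v\le\Psi^*/(1-3\varepsilon)$.

**Lemma 9.** *Suppose a starting tuple has $\operatorname{err}_a(c_a)\le8A\Psi^*$ for all $a$. Then one of its $T+1$ audits is low with probability at least $(\varepsilon/k)^T$.*

*Proof.* Call index $a$ *settled* if $\operatorname{err}_a(c_a)\le\varepsilon^3\Psi^*/(4k)$. Call $x\in Y_a$ a *witness* if

$$\|x-c_a^*\|^2\le(1-\varepsilon)\operatorname{dist}(x,C)^2.$$

*Finding a witness.* Condition on the pair $(v,g)$ of an audit that is not low. Lemma 6 gives $\Psi^*<(1-3\varepsilon)\Psi_g(C)$. The records of $X_g$ that are not witnesses therefore cost at most

$$\frac{\Psi^*}{1-\varepsilon}\le(1-2\varepsilon)\Psi_g(C).$$

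A witness in $Y_a$ satisfies

$$\operatorname{dist}(x,C)\le\|x-c_a\|\le(1-\varepsilon/2)\operatorname{dist}(x,C)+\|c_a-c_a^*\|.$$

Hence the witnesses in $X_g\cap Y_a$ cost at most $4\operatorname{err}_a(c_a)/\varepsilon^2$. Summed over the settled indices, this is at most $\varepsilon\Psi^*\le\varepsilon\Psi_g(C)$.

So the returned record is a witness in an unsettled cluster with probability at least $\varepsilon$. In particular, if every index is settled, the audit must be low.

*Using the witness.* Call a move *useful* if $x$ is a witness in an unsettled cluster $Y_a$ and the move draws this index $a$. For a useful move, the new center $c_a'$ satisfies

$$\begin{aligned}\|c_a'-c_a^*\|^2&=(1-\varepsilon)\|c_a-c_a^*\|^2+\varepsilon\|x-c_a^*\|^2-\varepsilon(1-\varepsilon)\|x-c_a\|^2\\&\le(1-\varepsilon)\|c_a-c_a^*\|^2.\end{aligned}$$

Given the past, each step has a low audit or a useful move with probability at least $\varepsilon/k$. This holds for all $T$ steps with probability at least $(\varepsilon/k)^T$.

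On that event, suppose none of the first $T$ audits is low. Then all $T$ moves are useful. An index is settled after $T/k$ useful moves, because $8A(1-\varepsilon)^{T/k}\le\varepsilon^3/(4k)$, and a settled index receives no useful move. Each index therefore receives exactly $T/k$ moves and ends settled. The final audit is then low. ∎

### B.3 Proof of Theorem 2

*Approximation.* Let $V_t$ be the smallest Phase II value in trial $t$. One starting tuple takes each $c_a$ to be the point of $B$ nearest to $c_a^*$. Its errors are at most $\mathcal E$. By (5), its objective is at most $2k\mathcal E+2\Psi^*$. Lemmas 6 and 8 give

$$\mathbb E\,V_t\le10kA\Psi^*.\tag{10}$$

By Markov's inequality, $\mathcal E\le8A\Psi^*$ with probability at least $1/2$. By Lemma 9, Phase II of each trial then contains a low audit with probability at least $(\varepsilon/k)^T/2$. Trials $2,\dots,M$ all fail to do so with probability at most $\varepsilon/(10kA)$. This event is independent of $V_1$, so

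$$\mathbb E\min_tV_t\le\frac{\Psi^*}{1-3\varepsilon}+\frac{\varepsilon}{10kA}\,\mathbb E\,V_1\le(1+7\varepsilon)\Psi^*.$$

By Lemma 6, the output has objective at most $\Gamma\min_tV_t$. Its ratio is therefore at most $(1+7\varepsilon)\Gamma\le e^{9\varepsilon}\gamma$. With $T=0$ and $M=1$, inequality (10) alone gives ratio $10kA\Gamma=O(k^6\gamma^3)$.

*Sensitivity.* The algorithm makes at most

$$Q=M\bigl(4k+(4k+1)^k(T+1)\bigr)$$

audits. We apply the usual composition argument (Varma and Yoshida, 2021). If the runs on $X$ and $X-u$ differ, there is a first audit whose answers differ, and both runs ask the same query there. In the run on $X$, each query is independent of the randomness of the audit that answers it. Conditioning on the query and applying Lemma 7 bounds the sensitivity by $Q\sigma$.

Since $T=O((k/\varepsilon)\log(k\gamma/\varepsilon))$, we have $Q=(k\gamma/\varepsilon)^{O((k/\varepsilon)\log(k/\varepsilon))}$. With $T=0$ and $M=1$, we have $Q=(2k)^{O(k)}$. Substituting $\lambda=m^{1/j}$ into $\sigma$ gives both bounds. ∎

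## Appendix C: Proofs of the Lower Bounds

Both lower bounds use groups that can be shrunk in stages. We first build these groups and then show how to shrink one while changing a given statistic only slightly.

### C.1 Chains and staged deletion

A *chain* with sizes $N_0>\dots>N_j$ is a group of $N_0$ records with $j$ designated units, which hold no records of other groups. Deleting these units in order leaves sizes $N_1,\dots,N_j$, and the group meets the admissibility condition at every stage. The *depth* of a chain is the number of designated units already deleted. A chain *at $z$* has one record at $z$, outside the designated units, and all its other records at the origin.

For every $\alpha'<\gamma_j$, there is a chain with $N_0/N_j\ge\alpha'$:

- For records, take $N_i=b+j-i$.
- For clients with $\rho<1$, take $N_j\ge1/\rho$ and set $N_{i-1}=\lfloor N_i/(1-\rho)\rfloor$, which exceeds $N_i$. The $i$th designated client holds $N_{i-1}-N_i\le\rho N_{i-1}$ records, and the group has at least $N_{i-1}$ records while that client is present. Each of the other $N_j$ records is its own client. The ratio $N_0/N_j$ tends to $\gamma_j$ as $N_j$ grows.
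- For $\rho=1$, any decreasing positive sizes are allowed.

**Lemma 10 (Staged deletion).** *Let $R\ge1$ be an integer, and select $R^j$ chains of depth zero in an admissible dataset $X^0$. Call a dataset reachable if it results from deleting designated units of these chains, in order within each chain. Let $f$ be a real function on reachable datasets such that $f(X)\ge f(X^0)+\delta$ whenever some selected chain has depth $j$. Then some reachable $X$ satisfies*

$$\sum_u|f(X)-f(X-u)|\ge\frac{\delta R}{2j},$$

*where $u$ ranges over the next designated units of the selected chains.*

*Proof.* Let $F$ be the largest value of this sum over reachable datasets. We perform stages $i=1,\dots,j$. Stage $i$ begins with $R^{j-i+1}$ selected chains of depth $i-1$. It advances $R^{j-i}$ of them to depth $i$, one at a time.

Before each of these deletions, the number of selected chains of depth $i-1$ is at least

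$$R^{j-i+1}-R^{j-i}+1\ge R^{j-i+1}/2.$$

Their next units are distinct, so deleting one of them changes $f$ by at most $2F/R^{j-i+1}$. We delete that one.

Each stage changes $f$ by at most $2F/R$. After stage $j$, one chain has depth $j$. Hence $\delta\le2jF/R$. ∎

### C.2 Proof of Theorem 3

*The instance.* Let $R=\lfloor(m/K)^{1/j}\rfloor$, so that $R\ge(m/K)^{1/j}/2$. Choose chain sizes with $N_0/N_j\ge\alpha'$. The dataset $X^0$ has $R^j$ chains at each standard basis vector $\mathbf e_a$ of $\mathbb R^K$. Any remaining groups are admissible groups at the origin, with their own units. Define

$$\varphi_a(C)=\max\{0,\,1-\operatorname{dist}(\mathbf e_a,C)^2\}\in[0,1].$$

*Some profile is initially poorly served.* For one center $c$, we have $1-\|\mathbf e_a-c\|^2=2\langle c,\mathbf e_a\rangle-\|c\|^2$. Suppose this is positive for exactly $t$ indices $a$. By Cauchy–Schwarz, the sum of these positive terms is at most

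$$2\sqrt t\,\|c\|-t\|c\|^2\le1.$$

Hence $\sum_a\varphi_a(C)\le k$ for any $k$ centers. We can therefore fix an index $a$ for which $f(X)=\mathbb E\,\varphi_a(\mathsf{Train}(X;s))$ satisfies

$$f(X^0)\le k/K\le\eta/2.$$

*After shrinking, it must be served.* Select the chains at $\mathbf e_a$. On every reachable dataset, the centers $0$ and $\mathbf e_a$ give these chains cost zero and every other group cost at most $1/N_0$. Thus $\Phi^*\le1/N_0$.

If a selected chain has depth $j$, then $\Phi(C)\ge\operatorname{dist}(\mathbf e_a,C)^2/N_j$ for every $C$. The approximation guarantee gives

$$\mathbb E\operatorname{dist}\bigl(\mathbf e_a,\mathsf{Train}(X;s)\bigr)^2\le\frac{\alpha N_j}{N_0}\le\frac\alpha{\alpha'},$$

and so $f(X)\ge\eta$.

*Conclusion.* Lemma 10 with $\delta=\eta/2$ gives a dataset $X$ with

$$\sum_u|f(X)-f(X-u)|\ge\frac{\eta R}{4j}\ge\frac\eta{8j}\Bigl(\frac mK\Bigr)^{1/j}.$$

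Every unit in this sum is valid. Since $\varphi_a$ takes values in $[0,1]$, each term is at most the total variation distance between the two output distributions. That distance is at most the probability that the outputs differ under any coupling. ∎

### C.3 Proof of Theorem 5

*The instance.* Use chains with $N_0=N$ and $N_j=2$. For records, take $j=N-2$. For clients, take $j=1$, so that each designated client holds $N-2$ records. Put $R=\lfloor((m-1)/2)^{1/j}\rfloor$, and choose any integer $P\ge m$. The dataset $X^0$ consists of:

- $R^j$ chains at $+1$ and $R^j$ chains at $-1$;
- a background group with $P$ records at each of $\pm1$ and $P(N-2)$ records at $0$;
- singleton groups at $0$, to bring the number of groups to $m$.

In the client regime, one further client holds every record outside the designated units. That client is not valid. Every reachable dataset has $PN\le n\le2PN$.

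*Some location is initially joined to the origin.* For $a\in\{-1,1\}$, let $\varphi_a(C)$ indicate that the locations $a$ and $0$ have different labels. The two label classes on the line are intervals, so $\varphi_1+\varphi_{-1}\le1$. Fix $a$ such that $f(X)=\mathbb E\,\varphi_a(\mathsf{Train}(X;s))$ has $f(X^0)\le1/2$, and select the chains at $a$.

*After shrinking, it must be separated.* The centers $0$ and $a$ show that $\Phi^*\le1/N$ on every reachable dataset. A selected chain of depth $j$ has one record at $0$ and one at $a$. If they share a center, the chain's average cost is at least $1/4$. By Markov's inequality, they share a center with probability at most $4\alpha/N\le1/3$. So $f\ge2/3$ on such a dataset.

Lemma 10 with $\delta=1/6$ now gives a dataset $X$ with

$$\sum_u|f(X)-f(X-u)|\ge\frac R{12j}.$$

*Counting labels.* Under any coupling of the old and new models, $\varphi_a$ changes with probability at least $|f(X)-f(X-u)|$. When it changes, one of the locations $0$ and $a$ changes label under either matching of indices. Each of these locations holds at least $P$ retained background records. The expected numbers of label changes, summed over valid units, therefore total at least $PR/(12j)$.

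In the record regime, there are at most $2PN$ valid units. Since $10\le j\le12\alpha$, we have $R\ge\frac12(m/3)^{1/j}\ge m^{1/(12\alpha)}/3$. The average is at least

$$\frac R{24jN}\ge\frac{m^{1/(12\alpha)}}{72N^2}.$$

In the client regime, $j=1$ and there are at most $2R$ valid units. The average is at least $P/24\ge n/(48N)$. ∎

## Appendix D: The Optimal Trade-off

**Proof of Theorem 1.** For the lower bound, apply Theorem 3 with any fixed $\alpha'\in(\alpha,\gamma_j)$. For the upper bound, choose $\varepsilon\le1/6$ with $e^{9\varepsilon}\gamma_{j-1}\le\alpha$, and apply Theorem 2 to the record or client ladder of height $j$. ∎

**Proof of Corollary 4.** *Lower bounds.* Take $j=\lfloor\ln m/((c+2)\ln\ln m)\rfloor$, so that $m^{1/j}\ge(\ln m)^{c+2}$. Suppose a learner has ratio $\alpha<\gamma_j/2$. Theorem 3 with $\alpha'=2\alpha$ has $\eta=1/2$ and $K=4k$. It gives sensitivity at least

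$$\frac{(\ln m)^{c+2}}{64kj}>(\ln m)^c$$

for large $m$. Every learner within the sensitivity budget therefore has $\alpha\ge\gamma_j/2$. Substituting the value of $\gamma_j$ in each regime proves all three lower bounds.

*Upper bounds.* Take $j=\lceil\ln m/((c-2)\ln\ln m)\rceil$, so that $j^2m^{1/j}=o((\ln m)^c)$.

For records, apply the first part of Theorem 2 to the padded ladder with $\varepsilon=1/6$. The sensitivity is $O_k(jm^{1/j})$, and the ratio for $\Psi$ is at most $2e^{3/2}$. Since $\Psi\le\Phi\le(1+j/b)\Psi$, the ratio for $\Phi$ is $O(1+j/b)$.

For clients with $\rho<1$, apply the second part of Theorem 2 to the client ladder. The sensitivity is $O_{k,\rho}(j^2m^{1/j})$, and the ratio is $O_k((1-\rho)^{-3j})=m^{O(1/\log\log m)}$.

For fixed denominators, apply the first part of Theorem 2 to the frozen ladder of height $\lceil\log_2m\rceil$. Its spread is one and $\lambda\le2$. After rescaling $\varepsilon$, this gives ratio $1+\varepsilon$ with sensitivity $O_{k,\varepsilon}(\log m)$. ∎
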